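# On the Mutual Information Saved by Compound Decision Rules: A Sharp One-Bit Bound

Claude

*Autonomous unpublished manuscript*

*Abstract*—**A finite Bayesian decision problem is repeated independently, each parameter is observed separately, and the probability that the average loss exceeds a given level must decay with exponent $E$. It is proven that letterwise rules need at most $h(\max\{1/2,e^{-E}\})$ more mutual information per observation than compound rules, where $h$ is the binary entropy. The saving thus never exceeds one bit. For every $E>0$ the bound is best possible: in suitable two-action problems, compound rules need arbitrarily little information while letterwise rules need nearly the full amount. If the loss is not required to have minimum zero at each parameter value, then for every $k\ge2$ the same gap occurs between compound rules using $k$ and $k+1$ observation letters.**

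*Index Terms*—**Statistical decision theory, mutual information, compound decision rule, excess-loss exponent, cardinality bound.**

## I. Introduction and Motivation

Kanaya and Nakagawa [1] asked how much mutual information an observation must carry if the average loss in many repetitions of a decision problem is to stay near or below a level $L$ with probability tending to one. The answer is the rate-distortion function of the loss. Their converse allows compound rules, in which every action depends on all the observations. Their direct theorem needs only a letterwise rule, and their Theorem 2 shows that one observation letter per action suffices. Neither simplification costs any information.

They then turned to the exponential speed of convergence, and bounded the probability of excess loss from below. This raises the question of what the two simplifications cost when an exponent is prescribed.

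For a fixed observation channel, the best exponent follows from the work of Weissman and Merhav [2] and Weissman [3], who extended Marton's exponent [4] to noisy sources. Their optimal schemes adapt to the type of the whole observed sequence. Ordentlich and Weissman [5] studied the large deviations of letterwise schemes, and Wu and Joudeh [6] found the strong converse exponent for noisy sources. These works take the channel as given. Tang and Han [7] optimize a channel under a mutual information constraint, but for the exponent of a single binary test. To our knowledge, the information saved by compound rules has not been determined.

We show that its supremum over finite decision problems, at exponent $E$, is exactly

$$\gamma(E)=h\bigl(\max\{1/2,e^{-E}\}\bigr).\tag{1}$$

This equals one bit for $E\ge\log2$. As $E\to0$ it behaves like $E\log(1/E)$, in agreement with the absence of a gap in [1].

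After defining the relevant rate functions, we prove the upper bound. It holds even if each channel is chosen in the light of earlier observations, provided that every channel used obeys the information constraint. We then construct two-action problems that approach the bound, and in which no rule with a prescribed number of observation letters avoids the cost. Finally, we show that the bound on letterwise rules remains sharp under the normalization of the loss assumed in [1].

## II. Definition of the Rate Functions and Their Properties

Logarithms are natural, so one bit is $\log 2$. Put $\bar h(p)=h(\max\{p,1/2\})$. This function is concave and nonincreasing on $[0,1]$, and $\gamma(E)=\bar h(e^{-E})$.

A *decision problem* consists of a finite parameter set $\Theta$ with prior $P$, a finite action set $\mathcal A$, a loss $\rho:\Theta\times\mathcal A\to[0,\infty)$, and a level $L$. We call it *normalized* if

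$$\min_{\alpha\in\mathcal A}\rho(\theta,\alpha)=0\qquad\text{for all }\theta.\tag{2}$$

Imposing (2) by subtraction changes all risks by the same constant, but it can change the probability of excess loss. We therefore assume (2) only where stated.

Let $S_1,\dots,S_n$ be independent with distribution $P$. The observation $X_i$ is obtained by passing $S_i$ through a stochastic matrix $W_i$ with a finite output alphabet. Actions $A_1,\dots,A_n$ are taken, and the excess-loss event is

$$F_n=\Bigl\{\sum_{i=1}^n\rho(S_i,A_i)>nL\Bigr\}.$$

A procedure, specified for every $n$, has *rate* $R$ if every matrix it can use has mutual information $I(P,W_i)\le R$. It has *reliability* $E\in(0,\infty)$ if

$$\liminf_{n\to\infty}-\frac1n\log\Pr[F_n]\ge E.$$

*Definition 1:* We distinguish four classes of procedures.

- *Simple:* one matrix $W$ and one function $\psi$ are used throughout, and $A_i=\psi(X_i)$.
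- *On-line:* $W_i$ and $\psi_i$ may depend on $n$ and on all earlier observations and true parameters, and $A_i=\psi_i(X_i)$.
- *Compound:* one matrix $W$ is used throughout, and $A_i=\Psi_i(X^n)$.
- *Adaptive:* $W_i$ may depend on $n$ and $X^{i-1}$, and $A_i=\Psi_i(X^n)$.

Let $R_{\rm s}(E)$, $R_{\rm o}(E)$, $R_{\rm c}(E)$, and $R_{\rm a}(E)$ be the infima of the rates at which these classes attain reliability $E$, with $\inf\emptyset=\infty$. Let $R_{\rm c}^{(k)}(E)$ be the infimum for compound procedures with at most $k$ observation letters.

In a simple procedure, replacing $X$ by $\psi(X)$ does not increase the information. Such a procedure is therefore described by a matrix $V:\Theta\to\mathcal A$, and

$$R_{\rm a}(E)\le R_{\rm c}(E)\le R_{\rm c}^{(k)}(E)\le R_{\rm s}(E),\qquad k\ge|\mathcal A|.\tag{3}$$

By Sanov's theorem (see, e.g., [8]), the exponent of $V$ is

$$e(V)=\inf\{D(Q\|P\times V):\ \mathbb E_Q\,\rho>L\},\tag{4}$$

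where $Q$ ranges over distributions on $\Theta\times\mathcal A$. Thus $R_{\rm s}(E)=\inf\{I(P,V):e(V)\ge E\}$.

*Lemma 1:* If $0\le R<R_{\rm s}(E)$, there is an $\eta\in(0,E)$ such that

$$\mathbb E_{P\times V}\,e^{\lambda(\rho-L-\eta)}>e^{-(E-\eta)}\tag{5}$$

for every $\lambda\ge0$ and every $V:\Theta\to\mathcal A$ with $I(P,V)\le R$.

*Proof:* Otherwise (5) fails for a sequence $(\eta_j,\lambda_j,V_j)$ with $\eta_j\to0$ and $I(P,V_j)\le R$. We may assume $V_j\to V$, so that $I(P,V)\le R$. Let $Q\ll P\times V$ satisfy $\mathbb E_Q\rho>L$. For large $j$, the variational inequality for divergence gives

$$D(Q\|P\times V_j)\ge\lambda_j(\mathbb E_Q\rho-L-\eta_j)+E-\eta_j\ge E-\eta_j.$$

In the limit $D(Q\|P\times V)\ge E$. Hence $e(V)\ge E$, a contradiction. ∎

*Lemma 2:* Let $Z$ be a real function on a finite set with distribution $\pi$. Put $K(\lambda)=\log\mathbb E_\pi e^{\lambda Z}$ and $\pi_\lambda=\pi e^{\lambda Z-K(\lambda)}$. If $K(\lambda)\ge m\lambda-t$ on $[0,\Lambda]$, where $\Lambda>0$, then some $\lambda\in[0,\Lambda]$ satisfies

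$$D(\pi_\lambda\|\pi)\le t,\qquad \mathbb E_{\pi_\lambda}Z\ge m-t/\Lambda.$$

*Proof:* The two quantities are $\lambda K'(\lambda)-K(\lambda)$ and $K'(\lambda)$, and $t\ge0$ because $K(0)=0$. Let $\lambda$ minimize $K(\lambda)-m\lambda$ on $[0,\Lambda]$. Then $\lambda K'(\lambda)\le\lambda m$, which gives the first inequality. If $\lambda<\Lambda$, then $K'(\lambda)\ge m$. If $\lambda=\Lambda$, convexity gives $K'(\Lambda)\ge K(\Lambda)/\Lambda\ge m-t/\Lambda$. ∎

We bound $\Pr[F_n]$ from below by the usual change of measure. Let $\tilde{\mathbb P}_n$ be an auxiliary law of $(S^n,X^n)$, and let $\ell_n$ be its log-likelihood ratio to the true law. Then

$$\tilde{\mathbb P}_n[F_n,\ \ell_n\le nE']\to1\quad\Longrightarrow\quad\Pr[F_n]\ge(1-o(1))e^{-nE'}.\tag{6}$$

A first, standard application shows that any saving over simple procedures comes from deferring the decisions.

*Theorem 1:* For every decision problem and every $E>0$, $R_{\rm o}(E)=R_{\rm s}(E)$.

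*Proof:* Simple procedures are on-line. Conversely, consider an on-line procedure of rate $R<R_{\rm s}(E)$. Take $\eta$ from Lemma 1, and put $\Lambda=2E/\eta$.

Given the past, apply Lemma 2 to the law of $(S_i,X_i)$, with $Z=\rho(S_i,\psi_i(X_i))-L-\eta$, $m=0$, and $t=E-\eta$. Its hypothesis holds by (5) and data processing. The tilted law has divergence at most $E-\eta$ and mean loss at least $L+\eta/2$.

Use these tilted laws as the successive conditional laws of $\tilde{\mathbb P}_n$. The losses and the increments of $\ell_n$ are uniformly bounded. The weak law for bounded martingale differences therefore gives (6) with $E'=E-\eta/2$, so reliability $E$ is not attained. ∎

## III. Main Theorems

The upper bound rests on two lemmas. The first bounds the information needed to choose between two random costs, when a moment of order below one is known for the first and a moment of order above one for the second. The choice uses the exponential test channel of rate-distortion theory [9].

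*Lemma 3 (Selection Lemma):* Let $S$ take finitely many values, and let $Y_1,Y_2$ be positive functions of $S$. Suppose that $0<u<1<v$ and

$$\mathbb E\,Y_1^u=\mathbb E\,Y_2^v=p\le1.$$

Then there is a random variable $B\in\{1,2\}$, jointly distributed with $S$, such that

$$\mathbb E\,Y_B\le p,\qquad I(S;B)\le\bar h(p).$$

*Proof:* If $p\le1/2$, let $B$ select the smaller cost. Then $I(S;B)\le\log2$. Choose $\nu\in(0,1)$ with $\nu u+(1-\nu)v=1$. The bound on $\mathbb E Y_B$ follows from

$$Y_B\le Y_1^{\nu u}Y_2^{(1-\nu)v}\le\nu Y_1^u+(1-\nu)Y_2^v.$$

If $p=1$, take $B=2$ and use Jensen's inequality.

Now let $1/2<p<1$. Put $\kappa=\log(p/(1-p))>0$, so that

$$h(p)=(1-p)\kappa-\log p\ge(1-p)(\kappa+1).\tag{7}$$

The conditional laws of $B$ given $S$ form a compact convex set. On it, $I(S;B)$ is continuous and convex, and $\mathbb E Y_B$ is affine. By the minimax theorem, it suffices to find, for each $s\ge0$, a selector with

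$$I(S;B)+s(\mathbb E Y_B-p)\le h(p).\tag{8}$$

We have $\mathbb E Y_2-p\le p^{1/v}-p\le(1-p)(1-1/v)$. By (7), the constant selector $B=2$ satisfies (8) whenever $s(1-1/v)\le\kappa+1$.

Assume henceforth that $s(1-1/v)>\kappa+1$. Then $s>1$, and $\nu_0=\kappa/s$ is less than $1-1/v$. The equations

$$\nu_0+\nu_1+\nu_2=1,\qquad u\nu_1+v\nu_2=1$$

therefore have a solution with $\nu_1,\nu_2>0$. Put $w=u\nu_1<u$ and

$$T(a,b)=\nu_0+\nu_1a^u+\nu_2b^v.$$

The arithmetic-geometric mean inequality gives $T(a,b)\ge a^wb^{1-w}$. We claim that for all $a,b>0$,

$$(e^{-\kappa}+w)e^{-sa}+(1-w)e^{-sb}\ge e^{-sT(a,b)}.\tag{9}$$

Equivalently, $\Phi+\Phi_0\ge1$, where

$$\Phi(a,b)=e^{sT(a,b)}\bigl(we^{-sa}+(1-w)e^{-sb}\bigr),\qquad \Phi_0(a,b)=e^{s(\nu_1a^u+\nu_2b^v-a)}.$$

Note that $\Phi(b,b)\ge1$. There are three cases.

*Case 1: $a,b\ge1/s$.* The function $y\mapsto\exp(-e^y)$ is convex for $y\ge0$. Hence

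$$we^{-sa}+(1-w)e^{-sb}\ge\exp(-sa^wb^{1-w}),$$

and $\Phi(a,b)\ge1$.

*Case 2: $b\le a$ and $b<1/s$.* We have

$$\frac{\partial}{\partial a}\log\Phi=sw\left[a^{u-1}-\frac1{w+(1-w)e^{s(a-b)}}\right].$$

This is clearly nonnegative for $b\le a\le1$. For $a>1$ it is nonnegative because

$$a^{1-u}\le1+(1-u)(a-1)\le1+(1-w)s(a-b)\le w+(1-w)e^{s(a-b)}.$$

Thus $\Phi(a,b)\ge\Phi(b,b)\ge1$.

*Case 3: $a<b$ and $a<1/s$.* If $\nu_1a^u\ge a$, then $\Phi_0\ge1$. Otherwise put $a'=\min\{b,1/s\}$. Either $a'=b$ or Case 1 applies to $(a',b)$, so $\Phi(a',b)\ge1$. Concavity of $a\mapsto a^u$ gives

$$T(a',b)-T(a,b)\le u\nu_1a^{u-1}(a'-a)\le1/s-a.$$

Therefore $\Phi(a,b)\ge e^{-(1-sa)}\Phi(a',b)\ge sa$. Also $\Phi_0(a,b)\ge e^{-sa}\ge1-sa$. This proves (9).

Now put $q_1=1-p+pw$ and $q_2=p(1-w)$, which sum to one, and define

$$N=q_1e^{-sY_1}+q_2e^{-sY_2},\qquad \Pr[B=j\mid S]=q_je^{-sY_j}/N.$$

Multiplying (9) by $p$ gives $N\ge pe^{-sT(Y_1,Y_2)}$. The mutual information is at most the mean divergence of $\Pr[B=\cdot\mid S]$ from $(q_1,q_2)$. Hence

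$$I(S;B)+s\,\mathbb E Y_B\le-\mathbb E\log N\le-\log p+s\,\mathbb E\,T(Y_1,Y_2)=-\log p+(1-p)\kappa+sp.$$

By (7), this is (8). ∎

We next attach a convex function to each observation matrix. Fix $\eta,\Lambda>0$, and put

$$Z(\theta,\alpha)=\rho(\theta,\alpha)-L-\eta,\qquad M=\max|Z|.$$

Given $W$, let $\mu$ be its output distribution, with null letters deleted. Let $P_x$ be the posterior of $S$ given $x$. For $0\le\lambda\le\Lambda$, define

$$K_{x,\alpha}(\lambda)=\log\mathbb E_{P_x}e^{\lambda Z(S,\alpha)},\qquad f_x(\lambda)=\min_\alpha K_{x,\alpha}(\lambda).$$

The function $f_x$ is $M$-Lipschitz but need not be convex. Let $g_x$ be its greatest convex minorant on $[0,\Lambda]$. Comparison with the affine minorants $-M\lambda$ and $f_x(\Lambda)-M(\Lambda-\lambda)$ shows that $g_x$ agrees with $f_x$ at both endpoints and has all its one-sided slopes in $[-M,M]$. Put

$$G(\lambda)=\log\sum_x\mu(x)e^{g_x(\lambda)},\qquad Q_\lambda(x)=\mu(x)e^{g_x(\lambda)-G(\lambda)},\qquad \bar E(W)=-\min_{[0,\Lambda]}G.$$

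The function $G$ is continuous and convex, and $G(0)=0$. Its one-sided derivatives at $\lambda$ are the $Q_\lambda$-averages of those of the $g_x$.

*Lemma 4:* If $0<E'\le\bar E(W)$, there are $V:\Theta\to\mathcal A$ and $\lambda_0>0$ such that

$$I(P,V)\le I(P,W)+\gamma(E'),\qquad \mathbb E_{P\times V}\,e^{\lambda_0Z}\le e^{-E'}.$$

*Proof:* Let $\lambda_0$ be the smallest point at which $G=-E'$. Let $m_x$ be the left derivative of $g_x$ at $\lambda_0$, and write the corresponding supporting line as $m_x\lambda-t_x$. Since $g_x(0)=0$, we have $p_x:=e^{-t_x}\le1$.

The choice of $\lambda_0$ gives $\sum_xQ_{\lambda_0}(x)m_x\le0$. By Jensen's inequality,

$$\sum_x\mu(x)p_x=e^{-E'}\sum_xQ_{\lambda_0}(x)e^{-\lambda_0m_x}\ge e^{-E'}.\tag{10}$$

For each $x$ we construct a random action $A$, whose law may depend on $S$, such that

$$\mathbb E\bigl[e^{\lambda_0Z(S,A)}\mid X=x\bigr]\le e^{g_x(\lambda_0)},\qquad I(S;A\mid X=x)\le\bar h(p_x).\tag{11}$$

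If $f_x(\lambda_0)=g_x(\lambda_0)$, a constant action suffices.

Otherwise the point $(\lambda_0,g_x(\lambda_0))$ lies on a chord of the graph of $f_x$, with endpoints above some $\lambda_1<\lambda_0<\lambda_2$. Since $f_x$ dominates the supporting line, both endpoints lie on that line. Thus there are actions $\alpha_1,\alpha_2$ with

$$K_{x,\alpha_j}(\lambda_j)=m_x\lambda_j-t_x,\qquad j=1,2.$$

Here $\lambda_1>0$. Indeed, $\lambda_1=0$ would give $t_x=0$, and convexity of $K_{x,\alpha_2}$ would then give $f_x(\lambda_0)\le m_x\lambda_0=g_x(\lambda_0)$.

Apply Lemma 3 under $P_x$, with

$$Y_j=e^{\lambda_0(Z(S,\alpha_j)-m_x)},\qquad u=\lambda_1/\lambda_0,\qquad v=\lambda_2/\lambda_0,\qquad p=p_x.$$

The action $A=\alpha_B$ satisfies (11).

Let $V$ be the resulting law of $A$ given $S$. Averaging (11) gives $\mathbb E e^{\lambda_0Z}\le e^{G(\lambda_0)}=e^{-E'}$. Since $\bar h$ is concave and nonincreasing, (10) gives

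$$I(P,V)\le I(S;X)+I(S;A\mid X)\le I(P,W)+\sum_x\mu(x)\bar h(p_x)\le I(P,W)+\gamma(E').\qquad∎$$

*Theorem 2 (One-Bit Theorem):* For every decision problem and every $E>0$,

$$R_{\rm s}(E)\le R_{\rm a}(E)+\gamma(E).$$

*Proof:* Let $R\ge0$ satisfy $R+\gamma(E)<R_{\rm s}(E)$. We show that no adaptive procedure of rate $R$ has reliability $E$.

Take $\eta$ from Lemma 1 at the rate $R+\gamma(E)$, and put $\Lambda=2E/\eta$. Then

$$\bar E(W)\le E-\eta\qquad\text{whenever }I(P,W)\le R.\tag{12}$$

Otherwise Lemma 4 with $E'=E-\eta$ would contradict (5), since $\gamma$ is nondecreasing.

Fix such a $W$. Let $\lambda^*$ minimize $G$, and put $Q=Q_{\lambda^*}$. There are lines $m_x\lambda-t_x$ that lie below $g_x$ on $[0,\Lambda]$, touch it at $\lambda^*$, and satisfy

$$\sum_xQ(x)m_x=0,\qquad |m_x|\le2M.$$

If $\lambda^*$ is interior, take for $m_x$ a suitable common convex combination of the left and right derivatives of $g_x$. If $\lambda^*$ is an endpoint, take the one-sided derivatives and subtract their $Q$-average. That average is nonnegative at $0$ and nonpositive at $\Lambda$, so the lines remain below $g_x$.

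Since $t_x=m_x\lambda^*-g_x(\lambda^*)$, we have

$$D(Q\|\mu)+\sum_xQ(x)t_x=\bar E(W)\le E-\eta,\tag{13}$$

and consequently

$$\sum_xQ(x)(m_x-t_x/\Lambda)\ge-\eta/2.\tag{14}$$

Every $K_{x,\alpha}$ lies above the line $m_x\lambda-t_x$. Lemma 2 therefore provides, for every action $\alpha$, a tilt $\tilde P_{x,\alpha}$ of $P_x$ with

$$D(\tilde P_{x,\alpha}\|P_x)\le t_x,\qquad \mathbb E_{\tilde P_{x,\alpha}}Z(S,\alpha)\ge m_x-t_x/\Lambda.\tag{15}$$

The quantities $m_x$, $t_x$, $\log(Q/\mu)$, and $\log(\tilde P_{x,\alpha}/P_x)$ are bounded in terms of $M$ and $\Lambda$ alone.

Now consider an adaptive procedure of rate $R$. An index $i$ marks the objects attached to $W_i$, which depend on $x^{i-1}$. The true law of $(S^n,X^n)$ is $\prod_i\mu_i(x_i)\prod_iP_{i,x_i}(\theta_i)$. Define

$$\tilde{\mathbb P}_n(\theta^n,x^n)=\prod_iQ_i(x_i)\prod_i\tilde P_{i,x_i,\Psi_i(x^n)}(\theta_i).$$

Under this law the $S_i$ are independent given $X^n$. By (15) and Chebyshev's inequality, with probability tending to one,

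$$\ell_n\le\sum_i\Bigl[\log\frac{Q_i(X_i)}{\mu_i(X_i)}+t_{i,X_i}\Bigr]+n^{2/3},$$

$$\sum_iZ(S_i,A_i)\ge\sum_i\bigl[m_{i,X_i}-t_{i,X_i}/\Lambda\bigr]-n^{2/3}.$$

The bracketed terms depend only on $X^i$, and (13) and (14) bound their conditional means given $X^{i-1}$. The weak law for bounded martingale differences now gives, with probability tending to one,

$$\ell_n\le n(E-\eta/2),\qquad \sum_iZ(S_i,A_i)>-n\eta.$$

The second event is $F_n$. By (6), the procedure does not have reliability $E$. ∎

We now show that $\gamma(E)$ cannot be reduced. The construction has a timid action, whose loss is very close to $L$, and a bold action, whose loss depends on a hidden coin. The idea of playing boldly only when behind comes from gambling theory [10], and was used in feedback coding by Wagner, Shende, and Altuğ [11]. Here an inexpensive observation tells a compound rule, before it acts, whether timid play would fail. The proof shows that with one observation letter fewer, the only alternative is to learn the coin.

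*Theorem 3 (Converse Theorem):* For every $E>0$, $\epsilon>0$, and integer $k\ge2$, there is a decision problem, not required to be normalized, with two actions and $2(k+1)$ parameter values such that

$$R_{\rm c}^{(k+1)}(E)\le\epsilon,\qquad R_{\rm s}(E)\ge R_{\rm c}^{(k)}(E)\ge\gamma(E)-\epsilon.$$

*Proof:* *Step 1: Construction.* Choose $p<1$ with $p>\max\{1/2,e^{-E}\}$ and $h(p)>\gamma(E)-\epsilon$. Put $E_0=E+\log p>0$.

Choose a strictly positive distribution $\pi$ on $\{0,\dots,k\}$ with $H(\pi)\le\epsilon$ and $\pi(k)<e^{-E_0}$. Let $\pi^*(j)\propto\pi(j)e^{\tau j}$. As $\tau$ runs from $0$ to $\infty$, the divergence $D(\pi^*\|\pi)$ runs continuously from $0$ to $-\log\pi(k)$. Fix $\tau>0$ so that it equals $E_0$, and put

$$z_j=\frac1k\Bigl(j-\sum_ll\,\pi^*(l)\Bigr)\in[-1,1].$$

Let $d(\cdot\|\cdot)$ be the binary divergence. For $0<\delta<1$, define $p_\delta\in(0,1/(1+\delta))$ by

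$$d\Bigl(\frac1{1+\delta}\Big\|\,p_\delta\Bigr)=-\log p.$$

Then $p_\delta\to p$ as $\delta\to0$.

The parameter is $S=(J,C)\in\{0,\dots,k\}\times\{0,1\}$, with prior $P^\delta=\pi\times\mathrm{Bernoulli}(p_\delta)$. The level is $L=1$, and the losses of the timid and bold actions are

$$\rho((j,c),{\rm t})=1+\delta^2z_j,\qquad \rho((j,c),{\rm b})=(1+\delta)c.$$

We show that every sufficiently small $\delta$ works.

*Step 2: A procedure with $k+1$ letters.* Observe $X=J$, at rate $H(\pi)\le\epsilon$. If $\sum_iz_{J_i}\le0$, take the timid action everywhere. Otherwise take the bold action everywhere.

Excess loss requires both $\sum_iz_{J_i}>0$ and $\sum_iC_i>n/(1+\delta)$. These events are independent, so Chernoff's bound gives

$$\Pr[F_n]\le e^{-nE_0}p^n=e^{-nE}.$$

*Step 3: Consequences of having only $k$ letters.* Suppose that $R_{\rm c}^{(k)}(E)<\gamma(E)-\epsilon$ along a sequence $\delta\to0$. Then there are $k$-letter matrices $W^\delta$ of rate $\gamma(E)-\epsilon$ with which compound rules attain reliability $E$. Pass to a subsequence on which $W^\delta\to W$. With $P=\pi\times\mathrm{Bernoulli}(p)$, we have

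$$I(P,W)<h(p).\tag{16}$$

Let $P^*$ be the law under which $J\sim\pi^*$ and $C=1$. Write $\mu,P_x$ for the output law and posteriors of $W$ under $P$, and $Q^*,P_x^*$ for those under $P^*$. Below, $x$ ranges over the support of $Q^*$.

For a family $U=(U_x)$ of distributions on the parameter set, define

$$\Delta(U)=D(Q^*\|\mu)+\sum_xQ^*(x)D(U_x\|P_x).$$

The chain rule gives

$$\Delta\bigl((P_x^*)\bigr)=D(P^*\|P)=E_0-\log p=E.\tag{17}$$

We construct two families for which $\Delta$ is strictly smaller.

First let $U_x^{\rm b}=P_x(\cdot\mid C=1)$. Then

$$D(P_x^*\|P_x)=D(U_x^{\rm b}\|P_x)+D(P_x^*\|U_x^{\rm b}).$$

The $k+1$ rows $W(\cdot\mid(j,1))$ use only $k$ letters. Hence two of them, with indices $j_1<j_2$, give positive probability to a common letter $x_0$. The ratio of the masses of $(j_2,1)$ and $(j_1,1)$ under $P_{x_0}^*$ is $e^{\tau(j_2-j_1)}$ times their ratio under $U_{x_0}^{\rm b}$. These two distributions are therefore different, and (17) gives $\Delta(U^{\rm b})<E$.

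Next let $U_x^{\rm t}(j,c)=P_x^*(j,1)P_x(C=c\mid J=j)$, understood as zero when $P_x^*(j,1)=0$. Then

$$D(P_x^*\|P_x)=D(U_x^{\rm t}\|P_x)+\sum_jP_x^*(j,1)\log\frac1{P_x(C=1\mid J=j)}.$$

Suppose the last sum vanished for every $x$. Then, for each $j$, the rows $W(\cdot\mid(j,0))$ and $W(\cdot\mid(j,1))$ would have disjoint supports. This would give $I(P,W)\ge I(C;X\mid J)=h(p)$, contrary to (16). Hence $\Delta(U^{\rm t})<E$.

Let $\bar z(x)$ be the mean of $z_J$ under $U_x^{\rm t}$. Its $Q^*$-average is $\sum_j\pi^*(j)z_j=0$. Modify $U_{x_0}^{\rm t}$ by moving a little mass from $(j_1,1)$ to $(j_2,1)$. Both points have positive mass, and $z_{j_2}>z_{j_1}$. For the modified family we therefore have

$$\Delta(U^{\rm b})<E,\qquad\Delta(U^{\rm t})<E,\qquad\zeta:=\sum_xQ^*(x)\bar z(x)>0.\tag{18}$$

*Step 4: Change of measure.* Let $\mu^\delta,P_x^\delta$ be the output law and posteriors of $W^\delta$ under $P^\delta$. Put $d_\alpha(x)=D(U_x^\alpha\|P_x^\delta)$ for $\alpha\in\{{\rm t},{\rm b}\}$. Since $U_x^\alpha\ll P_x$, these quantities have the finite limits $D(U_x^\alpha\|P_x)$ as $\delta\to0$. By (18), we can fix $\sigma>0$ and one $\delta$ in our sequence such that

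$$D(Q^*\|\mu^\delta)+\sum_xQ^*(x)d_\alpha(x)\le E-3\sigma\quad(\alpha={\rm t},{\rm b}),\qquad \delta\max_xd_{\rm b}(x)\le\sigma.\tag{19}$$

Consider any compound rules for $W^\delta$. Define $\tilde{\mathbb P}_n$ by first drawing the $X_i$ independently from $Q^*$. Given $X^n$, and hence the actions, draw the $S_i$ independently as follows.

- If more than $\delta n$ actions are bold, draw every $S_i$ from $U_{X_i}^{\rm b}$.
- Otherwise draw $S_i$ from $U_{X_i}^{A_i}$.

In the first case every $C_i$ equals $1$. Each bold action then has loss $1+\delta$, and each timid action has loss at least $1-\delta^2$. Thus $F_n$ occurs surely.

In the second case a bold action has loss $1+\delta\ge1+\delta^2\bar z(X_i)$. The conditional mean of the total loss is therefore at least $n+\delta^2\sum_i\bar z(X_i)$. The conditional variance is $O(n)$, and $n^{-1}\sum_i\bar z(X_i)\to\zeta>0$ in probability. It follows that $\tilde{\mathbb P}_n[F_n]\to1$.

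In both cases the conditional mean of $\ell_n$ is at most

$$\sum_i\log\frac{Q^*(X_i)}{\mu^\delta(X_i)}+\max\Bigl\{\sum_id_{\rm b}(X_i),\ \sum_id_{\rm t}(X_i)+n\sigma\Bigr\},$$

and its conditional variance is $O(n)$. By (19) and the law of large numbers, $\ell_n\le n(E-\sigma)$ with probability tending to one. Now (6) contradicts reliability $E$.

Thus $R_{\rm c}^{(k)}(E)\ge\gamma(E)-\epsilon$ for all small $\delta$. The remaining inequality is (3). ∎

With $k=2$, the theorem shows that the reduction to $|\mathcal A|$ observation letters in [1, Theorem 2] can cost the full amount $\gamma(E)$ for general losses. Larger $k$ shows that no alphabet bound depending only on $|\mathcal A|$ reduces this cost.

Our last theorem shows that normalization does not improve Theorem 2.

*Theorem 4:* For every $E>0$ and $\epsilon>0$, there is a normalized decision problem with

$$R_{\rm c}^{(3)}(E)\le\epsilon,\qquad R_{\rm s}(E)\ge\gamma(E)-2\epsilon.$$

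*Proof:* Start with the problem of Theorem 3 for $k=2$, and call its prior $P$. Append to the parameter an independent label, uniform on $\{1,\dots,N\}$. The losses of the two old actions ignore the label. Add $N$ actions, each of which guesses one label, with loss $0$ if the guess is right and loss $N$ if it is wrong. The new problem is normalized, and the procedure of Step 2 still applies.

Suppose that for infinitely many $N$ some simple procedure of rate $\gamma(E)-2\epsilon$ has reliability $E$. By (4) its mean loss is at most $1$, so it makes a wrong guess with probability at most $1/N$.

Let $\omega_N$ be its probability of making a right guess. If the action and the label were independent with the same marginals, that probability would be at most $1/N$. Data processing for divergence gives

$$\omega_N\log N-\log2\le I(S;A)\le\log2.$$

Hence the total probability of guessing tends to zero.

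Let $\Gamma_N$ be the joint law of the old parameter and the action, with all guesses merged into one symbol. Along a subsequence, $\Gamma_N\to P\times V$, where $V$ uses only the old actions. By data processing and continuity, $I(P,V)\le\gamma(E)-2\epsilon$.

Let $Q\ll P\times V$ have mean loss greater than $1$. For large $N$, extend $Q$ to the label by the true conditional law of the label given the old parameter and the action. The extension has the same mean loss, and its divergence from the true joint law is $D(Q\|\Gamma_N)$. By (4), $D(Q\|\Gamma_N)\ge E$.

Letting $N\to\infty$ gives $D(Q\|P\times V)\ge E$. Thus $e(V)\ge E$ in the old problem, which contradicts Theorem 3. ∎

Theorems 1–4 together give, for every $E>0$,

$$\sup\bigl[R_{\rm s}(E)-R_{\rm c}(E)\bigr]=\sup\bigl[R_{\rm o}(E)-R_{\rm a}(E)\bigr]=h\bigl(\max\{1/2,e^{-E}\}\bigr).$$

The suprema may be taken over all finite decision problems in which reliability $E$ is attainable, or over the normalized ones only.

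## IV. Conclusion

We have determined how far the sufficiency of letterwise rules in [1] extends to a prescribed exponent $E$. In finite problems with separately observed parameters, deferring the decisions and adapting the channels together save at most $\gamma(E)$ per observation, and hence at most one bit. Deferring alone can save arbitrarily close to this amount at every $E$, also for normalized losses.

For general losses, $\gamma(E)$ is also the exact worst-case cost of allowing only one observation letter per action. For normalized losses it remains an upper bound on that cost. We have not shown it to be sharp in that case, because the normalization in Theorem 4 adds actions.
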